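\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem 1}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\cB}{\mathcal B}
\newcommand{\proc}[1]{\textnormal{\textsc{#1}}}
\setlist[enumerate]{label=(\roman*),itemsep=3pt,topsep=5pt}

\title{Switching Costs under Arbitrary Feedback:\\A Formula for the Minimax Regret}
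\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret with switching costs in partial-monitoring games with finitely many actions, an arbitrary set of outcomes, and deterministic or noisy signals. For feedback graphs, Cesa-Bianchi, Cesari, Colomboni, Esposito, Fusco, and Koren (2026) showed that the rate over $T$ rounds is $\sqrt T$, $T^{2/3}$, or $T$. We show that in general it is the value of an explicit one-round estimation problem. Besides bias and variance, this problem charges for the \emph{residual} of an estimator: the part of each action's contribution that other actions have to cancel. The formula holds for every horizon and every switching cost. It is tight up to a factor $\log^3T$ in the switching cost and a constant that does not depend on the feedback. Without switching costs, it is tight up to that constant.

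Consequently, the regret with switching costs is $O(\sqrt T)$ exactly when the loss difference of any two neighboring actions has an unbiased estimator of bounded variance from a single action tied with them. Outside this class, the trichotomy of feedback graphs gives way to a continuum. For example, a two-armed bandit with absolute loss and Laplace-noised side observations has regret $\Theta(\sqrt T)$ without switching costs and $\widetilde\Theta(T^{4/7})$ with them. We also determine all pairs of exponents that a game can have without and with switching costs. The algorithm steers by a random threshold. The lower bound turns the dual of the estimation problem into a multiscale random walk.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

A learner chooses one of $K$ actions in each of $T$ rounds, against losses fixed in advance, and pays $c$ for every change of action. How much this charge hurts depends on what the learner observes. For constant $c$, the regret stays of order $\sqrt T$ under full information \cite{KV05}, and it rises from $\sqrt T$ to $\widetilde\Theta(T^{2/3})$ under bandit feedback \cite{ADT12,DDKP14}. Cesa-Bianchi, Cesari, Colomboni, Esposito, Fusco, and Koren \cite{CCC26} asked which property of the feedback is responsible for the difference, and they answered the question for feedback graphs. The rate is $\widetilde\Theta(\sqrt T)$ when, in each pair of actions, one of the two sees both losses. All other learnable graphs have rate $\widetilde\Theta(T^{2/3})$.

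In a feedback graph, a loss is either seen exactly or not seen at all. Feedback can also be censored, aggregated, privatized, or measured with noise. The general model is \emph{partial monitoring}: a hidden outcome determines the losses, and each action produces a random signal about the outcome. Without switching costs, the exponent of the regret in this model is described by the information ratio \cite{Lat22}. That quantity cannot account for switching costs, since it gives experts and bandits the same exponent.

The result for graphs suggests that the learner has two options. It can estimate a loss difference from one action, and then switches are almost free. Or it can combine several actions, and then it pays at least $T^{2/3}$. We show that there is a third option, which can be better than both. One action supplies an approximate estimate, and other actions correct its error. The number of switches needed then depends only on the size of the correction. Optimizing this decomposition gives the minimax regret of every game.

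\paragraph{Contributions.}
Let $\ell_a(x)$ be the loss of action $a$ under outcome $x$. Two actions $i,j$ are \emph{neighbors}, written $i\sim j$, if their regions of optimality share a facet. An action is \emph{tied} with this pair if its loss function is a convex combination of $\ell_i$ and $\ell_j$, and \emph{untied} otherwise. Section~\ref{sec:setting} gives the precise definitions. An \emph{estimator} of the difference $d=\ell_i-\ell_j$ is a family $f=(f_a)_{a\in[K]}$ of functions of the signal. Let $\bar f_a(x)$ be the mean of $f_a$ when $a$ is played against $x$, and let $\|\cdot\|$ be the supremum norm over outcomes. The bias, second moments, amplitudes, and residuals of $f$ are
\begin{equation}\label{eq:four}
B=\Bigl\|d-\sum_a\bar f_a\Bigr\|,\qquad
\sigma_a^2=\sup_x\E_{a,x}f_a^2,\qquad
m_a=\|\bar f_a\|,\qquad
g_a=\min_{\lambda\in\R}\|\bar f_a-\lambda d\|.
\end{equation}
Writing $\vee$ for the maximum, put
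\[
V=\max_{a\text{ tied}}\bigl(\sigma_a^2\vee c\,m_a^2\bigr),
\qquad
W=\Bigl(\max_{a\text{ tied}}c\,g_a^2\Bigr)\vee\max_{a\text{ untied}}\bigl(\sigma_a^2\vee c\,m_a^2\bigr),
\]
and define
\begin{equation}\label{eq:psi}
\Psi(T,c)=\max_{i\sim j}\ \inf_f\ \max\Bigl\{BT,\ \sqrt{VT},\ W^{1/3}T^{2/3}\Bigr\}.
\end{equation}
A game is \emph{nontrivial} if no action is optimal for all outcomes.

\begin{theorem}[Characterization]\label{thm:main}
In every nontrivial game with finitely many actions, the minimax regret over $T\ge1$ rounds with switching cost $c\ge0$ satisfies
\[
\frac1C\,\Psi\Bigl(T,\frac c{\log_2^3(2T)}\Bigr)\le\Reg^\star(T,c)\le C\,\Psi(T,c),
\]
where $C$ depends only on the losses, and not on the feedback, $T$, or $c$.
\end{theorem}

The two bounds differ by a factor $O(\log^{3/2}(2T))$, and by a constant when $c=0$. Some logarithmic slack is needed: two-armed bandits have $\Psi(T,1)=\Theta(T^{2/3})$ and minimax regret $\Theta((T/\log T)^{2/3})$ \cite{Gan26}.

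Our first consequence identifies the games that keep the rate $\sqrt T$. Extending the terminology of \cite{CCC26}, call a game \emph{strongly revealing} if every pair of neighbors has a tied action $a$ and a function $f_a$ with $\bar f_a=d$ and $\sigma_a<\infty$.

\begin{corollary}[The square-root class]\label{cor:sqrt}
Fix a nontrivial game and $c>0$.
\begin{enumerate}
\item If the game is strongly revealing, then $\Reg^\star(T,c)=\Theta(\sqrt T)$. Otherwise $\Reg^\star(T,c)/\sqrt T\to\infty$.
\item Suppose that some pair of neighbors has no tied action $a$ for which $d$ is a uniform limit of means $\bar f_a$ with $\sigma_a<\infty$. Then $\Reg^\star(T,c)=\Omega(T^{2/3}/\log T)$.
\end{enumerate}
\end{corollary}

For feedback graphs, and for games with finitely many outcomes, the means $\bar f_a$ form a closed space. Part (ii) then covers every game that is not strongly revealing, which explains the jump from $1/2$ to $2/3$. In general there is no jump, even for bandits with noisy side observations.

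\begin{theorem}[Between experts and bandits]\label{thm:laplace}
Let $0<p<3/2$. Consider two actions, outcomes $x\in[-1,1]^2$, and losses $\ell_a(x)=|x_a|^p$. Playing $a$ reveals $x_a$ exactly and the other coordinate with additive standard Laplace noise. Then
\[
\Reg^\star(T,0)=\Theta(\sqrt T)\qquad\text{and}\qquad\Reg^\star(T,1)=\widetilde\Theta\bigl(T^{(6-2p)/(9-2p)}\bigr).
\]
\end{theorem}

The exponent is $4/7$ for the absolute loss, and it takes every value in $(1/2,2/3)$ as $p$ varies. More generally, switching costs can move the exponent anywhere up to the bound given by mini-batching.

\begin{theorem}[All possible prices]\label{thm:region}
There is a nontrivial game with $\Reg^\star(T,0)=T^{\alpha_0+o(1)}$ and $\Reg^\star(T,1)=T^{\alpha_1+o(1)}$ if and only if $\frac12\le\alpha_0\le\alpha_1\le\frac1{2-\alpha_0}\le1$.
\end{theorem}

The constant $C$ depends on $K$ and on the geometry of the losses. We therefore do not recover the sharp dependence on $K$ and on the domination number obtained for graphs in \cite{CCC26}, and we leave infinite action sets open.

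\paragraph{Challenges and techniques.}
The proof has to overcome three difficulties.
\begin{enumerate}[wide=0pt]
\item \emph{Steering with poor estimates.} The principle of \cite{CCC26} is that reacting to observed comparisons saves enough loss to pay for the variance caused by switching rarely. There the comparisons are exact and bounded. Ours contain a residual and have only two moments. We switch when a drifting sum of estimates crosses a uniform threshold. A queueing bound shows that the response of this rule is almost linear, however heavy the tails.
\item \emph{Only neighbors can be compared.} There is no tournament on which to run a reversible chain. We compare one pair of neighbors per block and control local swap regret. A pair with small weight receives a proportionally short comparison, which avoids all logarithmic factors in the upper bound.
\item \emph{No structure for the lower bound.} The hard instance has to come from the mere absence of a good estimator. We obtain it by convex duality. Each constraint on the estimator becomes a different way of hiding the better action.
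\end{enumerate}

\paragraph{Related work.}
The closest work is \cite{CCC26}. We take from it the question, the steering principle, and the device of revealing a shifted vector-valued walk in the lower bound. The walk itself is due to Dekel, Ding, Koren, and Peres \cite{DDKP14}. Gan \cite{Gan26} found the exact logarithmic factor for bandits, with loss-triggered detours that also cancel temporal correlations. These papers treat feedback that reveals a subset of the losses.

Without switching costs, games with finitely many outcomes have four possible rates \cite{BFPRS14,LS19}. Lattimore \cite{Lat22} showed that with infinitely many outcomes the information ratio determines the regret up to subpolynomial factors, and that every exponent in $[1/2,1]$ occurs. Foster, Rakhlin, Sekhari, and Sridharan \cite{FRSS22} give upper and lower bounds through the decision-estimation coefficient. For finitely many actions, the case $c=0$ of Theorem~\ref{thm:main} replaces these quantities by a bias--variance formula that is tight up to a constant.

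Our passage from pairs of neighbors to all actions follows Foster and Rakhlin \cite{FR12} and \cite{LS19}, with stationary distributions as in \cite{BM07}. The bonus in our update is modeled on Exp3.P \cite{ACFS02}. The duality between bias--variance trade-offs and two-point lower bounds is classical for independent samples \cite{DL91,JN09,PW19}. We add the amplitude and residual constraints, and show that their dual variables are noise that is correlated in time.

\section{Technical overview}

This section is informal. Let $R$ be the target regret, and consider one pair of neighbors.

\subsection{Where the three terms come from}

The learner can afford $R/c$ switches, so it works in blocks of $H\approx cT/R$ rounds. It uses a learning rate of order $1/R$. Suppose that it holds a tied action $a$ for a block and adds up the values of $f_a$. If $D$ is the sum of $d$ over the block and $\lambda$ attains the minimum defining $g_a$, this sum has second moment of order at most
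\[
H\sigma_a^2+H^2g_a^2+\lambda^2D^2.
\]
Multiply by $1/R$ and sum over the $T/H$ blocks. The first term contributes at most $R$ if $R\ge\sigma_a\sqrt T$. The second contributes at most $R$ if $R\ge(cg_a^2)^{1/3}T^{2/3}$. The third is large only when one of the two neighbors is persistently better within a block, and the learner can profit from that. An untied action is costly even when the neighbors are equally good, so it can be played in only about $R$ rounds. Its whole second moment therefore enters the term of order $T^{2/3}$.

\subsection{Steering by a random threshold}

On an interval of $h$ rounds, play $a$ and track $X_t=t/(2h)+\kappa\lambda\sum_{s\le t}f_a(S_s)$, where $S_s$ is the signal. Move to one of the two neighbors when $X_t$ first exceeds a uniform threshold in $(0,1)$. If $X_t$ were increasing and at most one, the probability of having moved by time $t$ would be $\E X_t$. The part $t/(2h)$ is known in advance, and we cancel it by a mirrored strategy. The remaining part saves a multiple of $\sum_{s<t}\bar f_a(x_s)\bar f_a(x_t)$, which is essentially half the squared mean of the estimate. Noise makes $X_t$ decrease at times. The distance to its running maximum is the workload of a queue, and second moments suffice to bound it.

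\subsection{Three ways of hiding the better action}

If no estimator achieves $R$, separation gives a perturbation $v$ of the outcome distribution that changes $d$ by $R/T$. For each action $a$, it also gives a decomposition $v=v_a+k_a+n_a$. The part $v_a$ is dual to the second moment, and it is lost in the randomness of the signals of $a$. The part $k_a$ is dual to the amplitude. We mask it by noise that is redrawn every $c$ rounds, too quickly to repay a switch. The part $n_a$ is dual to the residual, and it does not change $d$. We can therefore mask it by a walk that persists over the whole horizon, so that it shows only at switches.

\section{Setting and main result}\label{sec:setting}

\subsection{Problem setting and notation}

A game consists of actions $[K]$, an arbitrary set $\cX$ of outcomes, losses $\ell:\cX\to[0,1]^K$, and signal laws $P_{a,x}$ on a space $\Sigma$. We make one measure-theoretic assumption throughout. The space $\Sigma$ is a disjoint union of an arbitrary family of $\sigma$-finite measure spaces, called pieces, and a set is measurable if its intersection with each piece is. Each $P_{a,x}$ is carried by countably many pieces and has a density on each. This covers deterministic and discrete signals over any alphabet, signals with densities, and combinations of the two.

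The learner knows the game, $T$, and $c$. An oblivious adversary fixes $x_1,\ldots,x_T$. In round $t$ the learner picks $I_t$ and receives a fresh signal $S_t\sim P_{I_t,x_t}$. With $N_T=\sum_{t\ge2}\one\{I_t\ne I_{t-1}\}$, the minimax regret is
\[
\Reg^\star(T,c)=\inf_{\text{learner}}\ \sup_{x_1,\ldots,x_T}\Bigl(\E\Bigl[\sum_t\ell_{I_t}(x_t)+cN_T\Bigr]-\min_a\sum_t\ell_a(x_t)\Bigr).
\]
For a finitely supported signed measure $\mu$ on $\cX$, we write $\mu(\varphi)$ for the integral of $\varphi$, $\|\mu\|_1$ for the total variation, and $P_{a,\mu}=\sum_x\mu(\{x\})P_{a,x}$. Let $\cL\subseteq[0,1]^K$ be the convex hull of $\ell(\cX)$. \emph{The letter $C$ denotes constants that depend only on $\cL$ (and hence on $K$); it may change from line to line.}

\subsection{Neighbors and estimators}

Let $\cO$ be the relative interior of $\cL$. An action $a$ is \emph{Pareto optimal} if $y_a=\min_by_b$ on a nonempty open subset of $\cO$. Let $\cA$ contain one Pareto optimal action from each class of such actions with identical losses. Distinct $i,j\in\cA$ are \emph{neighbors} if there is a point $y^{ij}\in\cO$ at which the optimal members of $\cA$ are exactly $i$ and $j$. An action $a$ is \emph{tied} with them if $\ell_a=(1-\theta_a)\ell_i+\theta_a\ell_j$ for some $\theta_a\in[0,1]$. The following facts are familiar for finite games, and Appendix~\ref{app:geometry} proves them in our setting.

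\begin{lemma}[Geometry of the losses]\label{lem:geometry}
\leavevmode
\begin{enumerate}
\item Every $y\in\cL$ satisfies $\min_ay_a=\min_{i\in\cA}y_i$.
\item If $i\sim j$, the optimal actions at $y^{ij}$ are exactly the tied ones.
\item There is $C_0\ge1$, depending only on $\cL$, such that $y_i-\min_ay_a\le C_0\sum_{j\sim i}(y_i-y_j)_+$ for all $i\in\cA$ and $y\in\cL$.
\end{enumerate}
\end{lemma}

By (iii), a nontrivial game has at least one pair of neighbors. An estimator for a pair is a family of measurable functions $f_a:\Sigma\to\R$ with $\sigma_a<\infty$. The quantities in \eqref{eq:four} satisfy $g_a\le m_a\le\sigma_a$.

For $0<R\le T$, an estimator is \emph{$R$-good} if the inner maximum in \eqref{eq:psi} is at most $R$. Put $\gamma=R/T$. Let $T_a=T$ for tied actions and $T_a=R$ for untied ones. Then $R$-goodness is equivalent to
\begin{equation}\label{eq:good}
B\le\gamma,\qquad \sigma_a^2\le\gamma^2T_a,\qquad c\,m_a^2\le\gamma^2T_a,\qquad c\,g_a^2\le\gamma^2R\qquad\text{for all }a.
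\end{equation}

\begin{lemma}[Range of the formula]\label{lem:range}
In a nontrivial game, $\min\{T,\sqrt{(1\vee c)T}\}/C\le\Psi(T,c)\le T$.
\end{lemma}
\begin{proof}
The zero estimator gives the upper bound. Since $0<\|d\|\le B+\sum_am_a$, either $B\ge\|d\|/2$ or some $m_a\ge\|d\|/(2K)$. In the latter case $V\vee W\ge(1\vee c)/C$. Finally, $(1\vee c)^{1/3}T^{2/3}\ge\min\{T,\sqrt{(1\vee c)T}\}$.
\end{proof}

\subsection{Main result}

From now on the game is nontrivial and $\Lambda=\log_2(2T)$.

\begin{restated}[Characterization, restated]
There is $C$, depending only on $\cL$, such that for all signal laws, all $T\ge1$, and all $c\ge0$,
\[
\Psi(T,c/\Lambda^3)/C\le\Reg^\star(T,c)\le C\,\Psi(T,c).
\]
\end{restated}

The definition gives $\Psi(T,c/\Lambda^3)\ge\Lambda^{-3/2}\Psi(T,c)$. The upper bound is proved in Sections~\ref{sec:algorithm} and~\ref{sec:analysis}, and the lower bound in Section~\ref{sec:lower}.

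\subsection{Background}\label{sec:background}

\paragraph{The multiscale walk.}
Let $\mathrm{pa}(t)$ be obtained from $t$ by deleting its lowest nonzero binary digit. The walk of \cite{DDKP14} starts from the root $\Xi_0=0$ and has independent increments $\Xi_t-\Xi_{\mathrm{pa}(t)}\sim\mathcal N(0,\varsigma^2)$. Each $t\le T$ is at most $\Lambda$ steps from the root, so $\Xi_t$ has variance at most $\Lambda\varsigma^2$. Each round belongs to at most $\Lambda$ of the intervals $(\mathrm{pa}(t),t]$, $t\le T$, because intervals of equal length are disjoint. In particular, the root has at most $\Lambda$ children.

\paragraph{Convexity and divergences.}
If convex sets in $\R^n$ have a common relative interior point, the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained \cite[Corollary~16.4.1]{Roc70}. A function that is convex in one argument, and affine in a second argument ranging over a finite-dimensional simplex, satisfies $\inf\max=\max\inf$ \cite{Fan53}. For probability measures $P,P'$, if $(Pf-P'f)^2\le\epsilon\,P'f^2$ for all bounded measurable $f$, then $\mathrm{KL}(P\|P')\le\chi^2(P\|P')\le\epsilon$.

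\section{The algorithm}\label{sec:algorithm}

We describe the algorithm for $c\le1$; Section~\ref{sec:large} reduces larger costs to this case. Its inputs are a number $R\in[\sqrt T,T]$ and an $R$-good estimator for every ordered pair of neighbors. Put $\gamma=R/T$ and $\sigma^2=\gamma R\ge1$. Let $H$ be the largest of $1,2,4,\ldots$ that is at most $1\vee(c/\gamma)$. Then \eqref{eq:good} gives
\begin{equation}\label{eq:facts}
H\le\frac1\gamma,\qquad c\le2\gamma H,\qquad
\sigma_a^2\vee Hg_a^2\le\sigma^2\ \ (a\text{ tied}),\qquad
\sigma_a^2\le\gamma\sigma^2\ \ (a\text{ untied}).
\end{equation}
For the bound on $Hg_a^2$, use $g_a\le\sigma_a$ if $H=1$, and $H\le c/\gamma$ otherwise.

\subsection{The main loop}

The algorithm keeps a weight $u_{ij}\in[\gamma,1]$ for each ordered pair of neighbors. The weight grows when $j$ appears better than $i$, and it is the expected fraction of a block used to compare them when that pair is drawn. The rounds after the last complete block repeat the last action.

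\begin{algorithm}[ht]
\caption{\proc{ThresholdSteering}}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $u_{ij}\gets1$ for all $i\sim j$.
\FOR{each block of $H$ rounds}
\STATE Find a distribution $p$ on $\cA$ with $\sum_{j\sim i}p_iu_{ij}=\sum_{j\sim i}p_ju_{ji}$ for all $i$.
\STATE Draw $i\sim p$ and $j$ uniformly from $[K]$. If they are not neighbors, play $i$ throughout and go to the next block.
\STATE Let $u\gets u_{ij}$, and let $h$ be the smallest of $1,2,4,\ldots$ with $h\ge uH$.
\STATE Cut the block into $H/h$ intervals of length $h$. Select at most one, each with probability $u$.
\STATE Run $\proc{Duel}(i,j,\kappa_0/(uR))$ on the selected interval and play $i$ elsewhere. Let $Z$ be the output, with $Z=0$ if no interval is selected.
\STATE Set $G\gets Z/u$ and $\xi\gets\min\{\eta G,1\}+H/(uT)$. Let $u_{ij}$ be the projection of $ue^\xi$ onto $[\gamma,1]$.
\ENDFOR
\end{algorithmic}
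\end{algorithm}

The distribution $p$ exists because a finite Markov chain with rates $u_{ij}$ has a stationary law.

\subsection{The duel}

The procedure $\proc{Duel}(i,j,\kappa)$ plays rounds relabeled $1,\ldots,h$ and uses the estimator $f$ of $d=\ell_i-\ell_j$. It draws $a$ uniformly from $[K]$ and, independently, one of three modes. Its output is $Z=0$ except in the first mode.

\paragraph{Measure (probability $1/4$).}
If $a$ is tied, play it throughout and return $Z=4K\sum_tf_a(S_t)$. If $a$ is untied, play it with probability $\gamma$ independently in each round, play $i$ otherwise, and return $Z=(4K/\gamma)\sum_{t:I_t=a}f_a(S_t)$.

\paragraph{Steer (probability $1/4$).}
If $a$ is untied, play $i$. If $a$ is tied, let $a'=j$ when $\theta_a\le1/2$ and $a'=i$ otherwise. Then $\ell_a-\ell_{a'}$ is a multiple of $d$ with norm at least $\|d\|/2$, so we can write
\begin{equation}\label{eq:split}
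\bar f_a=\lambda(\ell_a-\ell_{a'})+r,\qquad\|r\|=g_a,\qquad|\lambda|\le4\sigma/\|d\|.
\end{equation}
Draw a threshold $U$ uniformly from $(0,1)$. Independently, let $\zeta=h$ with probability $1/2$, and otherwise draw $\zeta$ uniformly from $[h]$. Play $a$ until the first round $t$ at which
\[
X_t=\frac t{2h}+\kappa\lambda\sum_{s\le t}f_a(S_s)\ \ge\ U.
\]
Play $a'$ in the rounds $s$ with $t<s\le\zeta$, and play $a$ in all other rounds.

\paragraph{Mirror (probability $1/2$).}
The \emph{blind version} of the first two modes never plays an untied action and uses $\kappa=0$. It needs no feedback, and it consists of at most three stretches at tied actions. Choose one of the two modes by a fair coin and simulate its blind version. Replace each stretch at an action $b$ by a stretch at $i$ with probability $\theta_b$, and at $j$ otherwise.

\subsection{Parameters and guarantee}

With $C_0$ from Lemma~\ref{lem:geometry}, set
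\begin{equation}\label{eq:parameters}
\kappa_0=\frac1{32}\min_{i\sim j}\|\ell_i-\ell_j\|,\qquad\eta=\frac{\kappa_0}{256K^3C_0R}.
\end{equation}

\begin{theorem}[Upper bound]\label{thm:upper}
If $c\le1$, $\sqrt T\le R\le T$, and the estimators are $R$-good, then \proc{ThresholdSteering} has regret at most $CR$ on every outcome sequence.
\end{theorem}

\section{Analysis of \proc{ThresholdSteering}}\label{sec:analysis}

\subsection{Reduction to a single duel}

The main loop uses the duel only through the next proposition. Its last part says that a duel pays for the second moment of its own output.

\begin{proposition}[Duel guarantee]\label{prop:duel}
Let $h\le H$, $\kappa>0$, and $\kappa h\sigma^2\le\|d\|/16$. Fix outcomes $x_1,\ldots,x_h$ and put $D=\sum_td(x_t)$. Then:
\begin{enumerate}
\item $|\E Z-D|\le\gamma h$;
\item $Z=Z'+Z''$, where $|Z'|\le4Kh\sigma$ and $\E(Z'')^2\le4K^2h\sigma^2$;
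\item the expected loss plus switching cost inside the duel is at most
\[
\sum_t\ell_i(x_t)-\frac D2+C\bigl(c+\gamma h+\kappa h\sigma^2\bigr)-\frac\kappa{64K^2}\E Z^2.
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We bound the cost of one block, analyze one weight, and then sum over pairs. Let $L_b$ be the sum of the loss vectors in block $b$. Suppose that neighbors $(i,j)$ are drawn in this block. Let $\E_b$ denote expectation given the past and this draw, and put $D_b=L_{b,i}-L_{b,j}$. Since $h=1$ or $h<2uH$, we have
\begin{equation}\label{eq:hu}
h/u\le2/\gamma.
\end{equation}
Hence $\kappa=\kappa_0/(uR)$ satisfies $\kappa h\sigma^2=\kappa_0\gamma h/u\le2\kappa_0$, and Proposition~\ref{prop:duel} applies.

\emph{Cost of a block.} Each interval is selected with probability $u$, so a duel takes place with probability $uH/h\le1$. Entering the block, entering the duel, and leaving it take at most three switches. Using $c\le2\gamma H$ and $\kappa Z^2=\kappa_0uG^2/R$, the conditional expected cost of the block is at most
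\[
L_{b,i}-\frac u2D_b+C\gamma H-\frac{\kappa_0}{64K^2R}\E_b[uG^2].
\]
A block in which the drawn actions are not neighbors costs at most $L_{b,i}+c$; set $uG^2=0$ for such blocks. The pair $(i,j)$ is drawn with probability $p_{b,i}/K$, and the balance equations give
\begin{equation}\label{eq:balance}
\sum_{i\sim j}p_{b,i}u_{b,ij}(L_{b,i}-L_{b,j})=0,
\end{equation}
where the sum is over ordered pairs. Put $Q=\E\sum_bu_bG_b^2<\infty$ and $y^i=\E\sum_bp_{b,i}L_b$. The vectors $y^i$ sum to $\sum_bL_b$, and each is a nonnegative multiple of a point of $\cL$. The leftover rounds cost at most $H\le T/R\le R$. Lemma~\ref{lem:geometry}(iii) therefore bounds the regret by
\begin{equation}\label{eq:local}
C_0\sum_{i\sim j}(y^i_i-y^i_j)_++CR-\frac{\kappa_0}{64K^2R}\,Q.
\end{equation}

\emph{One weight.} Let $\beta=H/(uT)$, so that $\beta\le1/(\gamma^2T)\le1$. By \eqref{eq:hu} and $\eta R\le1/(16K)$, the decomposition in Proposition~\ref{prop:duel}(ii) satisfies $\eta|Z'|/u\le8K\eta R/\sigma\le1/2$. Since $(z-\frac12)_+\le z^2/2$,
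\[
\E_b(\eta G-1)_+\le\frac{uH}h\cdot\frac{\eta^2}{2u^2}\cdot4K^2h\sigma^2=2K^2(\eta R)^2\beta\le\beta.
\]
Thus $0\le\E_b\xi-\eta\E_bG\le\beta$.

Fix $u^*\in[\gamma,1]$ and let $\phi(u)=u-u^*\log u$. This function is convex and minimized at $u^*$, so projecting onto $[\gamma,1]$ does not increase it. As $\xi\le2$, we have $e^\xi\le1+\xi+2\xi^2$. The new weight $u'$ therefore satisfies
\[
\phi(u')-\phi(u)\le(u-u^*)\xi+2u\xi^2\le(u-u^*)\xi+4\eta^2uG^2+4u\beta^2.
\]
Take expectations, and use $u\beta^2\le u\beta=H/T$ and $|\E_bG-D_b|\le\gamma H$. This gives
\begin{equation}\label{eq:weight}
(u^*-u)D_b\le\frac{\E_b[\phi(u)-\phi(u')]}\eta+4\eta\E_b[uG^2]+\frac{5H}{\eta T}+\gamma H.
\end{equation}

\emph{All pairs.} Choose the deterministic comparators $u^*_{ij}=1$ if $y^i_i>y^i_j$, and $u^*_{ij}=\gamma$ otherwise. Sum \eqref{eq:weight} over the blocks and take expectations. Each potential starts at one and is nonnegative. The terms containing the current weights on the left cancel by \eqref{eq:balance}. Since $\gamma T=R\le1/\eta$,
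\[
\frac1K\sum_{i\sim j}u^*_{ij}(y^i_i-y^i_j)\le\frac{K^2+6}\eta+4\eta Q.
\]
The negative terms of the sum total at least $-\gamma KT$. Hence $\sum_{i\sim j}(y^i_i-y^i_j)_+\le K(K^2+7)/\eta+4K\eta Q$. When this is inserted in \eqref{eq:local}, the terms in $Q$ cancel by \eqref{eq:parameters}, and the rest is at most $CR$.
\end{proof}

\subsection{The response of a random threshold}

The next lemma is a finite-horizon form of Kingman's queueing bound \cite{Kin62}.

\begin{lemma}[Almost linear response]\label{lem:threshold}
Let $X_0=0$, and let $X_1,\ldots,X_h$ have independent increments with means in $[\frac1{4h},\frac3{4h}]$ and variances at most $\omega^2$. With $\overline X_t=\max_{0\le s\le t}X_s$,
\[
\sum_{t=0}^h\bigl|\E\min\{1,\overline X_t\}-\E X_t\bigr|\le3h^2\omega^2.
\]
\end{lemma}
\begin{proof}
Put $Y_t=\overline X_t-X_t$ and $\mu=1/(4h)$. Then $|\min\{1,\overline X_t\}-X_t|\le Y_t+(X_t-1)_+$. Since $\E X_t\le3/4$ and $(z-\frac14)_+\le z^2$, we have $\E(X_t-1)_+\le h\omega^2$, and this term vanishes for $t=0$.

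Let $\nu_t$ be the centered $t$-th increment. Then $0\le Y_t\le(Y_{t-1}-\nu_t-\mu)_+$, which implies $Y_t^2+2\mu Y_t\le(Y_{t-1}-\nu_t)^2$. Taking expectations gives $\E Y_t^2+2\mu\E Y_t\le\E Y_{t-1}^2+\omega^2$. Summing over $t$ yields $\sum_t\E Y_t\le2h^2\omega^2$.
\end{proof}

\subsection{Proof of the duel guarantee}

\begin{proof}[Proof of Proposition~\ref{prop:duel}]
Write $F^a_t=\sum_{s\le t}\bar f_a(x_s)$.

\emph{The output.} Each action is measured with probability $1/(4K)$, and the conditional mean of $Z$ is then $4KF^a_h$. Thus $\E Z=\sum_aF^a_h$, and $B\le\gamma$ gives (i). Let $Z'$ be the conditional mean of $Z$ given $a$ and the mode, and let $Z''=Z-Z'$. By \eqref{eq:facts}, the conditional variance when measuring is at most $16K^2h\sigma^2$, for tied and untied actions alike. This gives (ii). An untied action has $(F^a_h)^2\le h^2\gamma\sigma^2\le h\sigma^2$, so
\begin{equation}\label{eq:moment}
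\E Z^2\le4K\sum_{a\text{ tied}}(F^a_h)^2+8K^2h\sigma^2.
\end{equation}

\emph{The baseline.} The mirror replaces a tied action $b$ by an action with expected loss $\ell_i+\ell_j-\ell_b$. If the first two modes were played blind, the expected loss of the duel would therefore be exactly $\sum_t\ell_i(x_t)-D/2$. Visits to untied actions add at most $3\gamma h$ in expected loss and switching cost. All other switches cost at most $2c$.

\emph{The saving.} Condition on steering with a tied action $a$, and write $F_t=F^a_t$. For the analysis, draw signals of $a$ in all rounds, so that $X_t$ is defined for all $t\le h$. Action $a'$ is played in round $t$ with probability $\Prb(\zeta\ge t)\,\E\min\{1,\overline X_{t-1}\}$. In the blind version this probability is $\Prb(\zeta\ge t)(t-1)/(2h)$.

Put $\omega=\kappa|\lambda|\sigma$. By \eqref{eq:split}, $h\omega\le4\kappa h\sigma^2/\|d\|\le1/4$. Hence Lemma~\ref{lem:threshold} applies, and its bound is at most $h\omega$. Since $\E X_t=t/(2h)+\kappa\lambda F_t$ and $\lambda(\ell_a-\ell_{a'})=\bar f_a-r$, steering saves at least
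\[
\kappa\,\E\sum_{t\le\zeta}F_{t-1}\bigl(\bar f_a(x_t)-r(x_t)\bigr)-h\omega
\]
relative to the blind version. We use three elementary facts:
\[
\sum_{t\le\zeta}F_{t-1}\bar f_a(x_t)\ge\frac{F_\zeta^2-h\sigma^2}2,\qquad
\frac{\E F_\zeta^2}2=\frac{F_h^2}4+\sum_{t=1}^h\frac{F_t^2}{4h},\qquad
g_a|F_t|\le\frac{F_t^2}{4h}+hg_a^2.
\]
Together with $hg_a^2\le\sigma^2$, they show that the saving is at least $\kappa F_h^2/4-C\kappa h\sigma^2$. Each tied action steers with probability $1/(4K)$. By \eqref{eq:moment}, the expected saving is thus at least $\kappa\E Z^2/(64K^2)-C\kappa h\sigma^2$, which proves (iii).
\end{proof}

\subsection{All switching costs}\label{sec:large}

\begin{proposition}\label{prop:upper}
For all $T\ge1$ and $c\ge0$, $\Reg^\star(T,c)\le C\,\Psi(T,c)$.
\end{proposition}
\begin{proof}
For $c\le1$, apply Theorem~\ref{thm:upper} with $R=\min\{T,\sqrt T\vee2\Psi(T,c)\}$, and use Lemma~\ref{lem:range}. For $c>T$, that lemma shows that a fixed action suffices.

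For $1<c\le T$, group the rounds into batches of $k=\lceil c\rceil$ and hold one action in each. This gives a game with outcomes in $\cX^k$, averaged losses, horizon $T'=\lfloor T/k\rfloor$, and switching cost $c/k\le1$. It has the same set $\cL$. Averaging $f_a$ over the $k$ signals does not increase the bias or the residuals. The second moment becomes at most $\sigma_a^2/k+m_a^2\le3(\sigma_a^2\vee cm_a^2)/k$. Hence $V$ and $W$ are multiplied by at most $3/k$, and the value of \eqref{eq:psi} in the new game is at most $2\Psi(T,c)/k$. The case $c\le1$ now gives regret at most $C\Psi(T,c)+k$ in the original game. Finally, $k\le2\sqrt{cT}\le C\Psi(T,c)$.
\end{proof}

\section{The lower bound}\label{sec:lower}

\subsection{A dual witness}

The following lemma is proved in Appendix~\ref{app:witness}.

\begin{lemma}[Witness]\label{lem:witness}
Let $0<R\le T$, and suppose that a pair of neighbors has no $R$-good estimator at switching cost $c'\ge0$. Then there is a finitely supported signed measure $v$ with $v(d)=\gamma$ and $\|v\|_1\le1$ that has the following property. For every action $a$, there are finitely supported signed measures with $v=v_a+k_a+n_a$, and a finitely supported distribution $M_a$, such that
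\[
n_a(d)=0,\qquad\|n_a\|_1^2\le\frac{c'}R,\qquad\|k_a\|_1^2\le\frac{c'}{T_a},\qquad
(P_{a,v_a}f)^2\le\frac{P_{a,M_a}f^2}{T_a}\quad\text{for all bounded }f.
\]
\end{lemma}

\subsection{From the witness to an adversary}

\begin{proposition}\label{prop:lower}
For all $T\ge1$ and $c\ge0$, $\Reg^\star(T,c)\ge\Psi(T,c/\Lambda^3)/C$.
\end{proposition}
\begin{proof}
Put $c'=c/\Lambda^3$ and $R=\Psi(T,c')/2$, so that $1/C\le R<T$. Fix neighbors $i,j$ with no $R$-good estimator at cost $c'$, and let $y=y^{ij}$. We construct random outcome sequences; their average regret is a lower bound on $\Reg^\star(T,c)$.

\emph{The case $c>R$.} Fix a vector $b$ with $y\pm b\in\cL$ and $b_i>b_j$. Choose a uniform sign, and draw independent outcomes with mean loss vector $y\pm b$. Averaged over the sign, every action is suboptimal by at least $(b_i-b_j)/2$. The learner either keeps its first action or pays $c$. Its regret is therefore at least $\min\{c,T\}(b_i-b_j)/2\ge R/C$. From now on, $c\le R$.

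\emph{The base distribution.} Take the measures of Lemma~\ref{lem:witness}. Let $\hat n_a,\hat k_a$ be $n_a,k_a$ scaled to norm one, leaving zero measures unchanged. The measure $\Pi=|v|+\sum_a(M_a+|\hat n_a|+|\hat k_a|)$ has mass at most $4K$. Since $y\in\cO$, there is $\rho\in(0,1/(8K))$, depending only on $\cL$, with
\[
\frac{y-\rho\,\Pi(\ell)}{1-\rho\,\Pi(1)}\in\cL.
\]
Hence there is a finitely supported distribution $M\ge\rho\Pi$ with $M(\ell)=y$. In particular, $M(d)=0$.

For a signed measure $\mu$, let $\mu^0=\mu-\mu(1)M$. This operation is linear, produces mass zero, and preserves $\mu(d)$. The measures $|v^0|,|\hat n_a^0|,|\hat k_a^0|$ are at most $(2/\rho)M$. Applying the last bound of Lemma~\ref{lem:witness} to $f-P_{a,M}f$ gives
\begin{equation}\label{eq:chi}
(P_{a,v_a^0}f)^2\le\frac{P_{a,M}f^2}{\rho T_a}.
\end{equation}
For $z\in\R^{2K}$, put $M_z=M+\sum_a(z_a\hat n_a^0+z_{K+a}\hat k_a^0)$. Let $s_a=\|n_a\|_1e_a+\|k_a\|_1e_{K+a}$, where the $e$'s are coordinate vectors. Then $\|s_a\|_\infty\le1$, and for every real $\varepsilon$,
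\begin{equation}\label{eq:shift}
M_z+\varepsilon v^0=M_{z+\varepsilon s_a}+\varepsilon v_a^0.
\end{equation}

By Lemma~\ref{lem:geometry}(ii), there is $\Delta\in(0,1/2]$ such that every untied action is suboptimal at $y$ by at least $2\Delta$. Let $r=\rho\Delta/(14K)$. Whenever $\|z\|_\infty\le3r$ and $|\varepsilon|\le r$, the measure $\mu=M_z+\varepsilon v^0$ satisfies $|\mu-M|\le\Delta M$. It is therefore a distribution with
\begin{equation}\label{eq:safe}
\mu\ge\frac M2,\qquad|\mu(d)|\le\frac12,\qquad
\mu\Bigl(\ell_a-\frac{\ell_i+\ell_j}2\Bigr)\ge\tau_a\mu(d)+\Delta\one\{a\text{ untied}\}.
\end{equation}
Here $\tau_a=\frac12-\theta_a$ for tied actions and $\tau_a=0$ for untied ones.

\emph{Two environments.} Let $0<\delta\le r$ be a small constant, and put $\varsigma=\sqrt\delta/\Lambda$. Cut the horizon into windows of $w=\lfloor c\rfloor+1\le T$ rounds, the last possibly shorter. Let $\Xi_t\in\R^{2K}$ have independent coordinates. The first $K$ are multiscale walks on $[T]$. The last $K$ are multiscale walks that restart independently, from a new root, in each window. By a union bound, for $\delta$ small enough in terms of $r$ and $K$,
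\begin{equation}\label{eq:escape}
\Prb\Bigl(\max_t\|\Xi_t\|_\infty>r\Bigr)\le4KTe^{-r^2\Lambda/(2\delta)}\le\frac{\delta^2}T.
\end{equation}
Write $[z]_r$ for coordinatewise clipping to $[-r,r]$. In environment $\iota\in\{-1,+1\}$, given $\Xi$, draw the outcomes independently with
\[
x_t\sim\mu_t=M_{[\Xi_t]_r}+\iota\delta v^0.
\]

\emph{Regret.} We have $\mu_t(d)=\iota\delta\gamma+\nu_t$, where $\nu_t=M_{[\Xi_t]_r}(d)$. This variable has mean zero and $|\nu_t|\le1/2$. Since $n_a(d)=0$, it depends only on the last $K$ coordinates. It is therefore independent of the first action played in its window. Replacing $I_t$ by that action changes $\sum_t\tau_{I_t}\nu_t$ by at most $(w-1)/2\le c/2$ in each window containing a switch. Thus $\E\sum_t\tau_{I_t}\nu_t\ge-\frac c2\E N_T$.

Let $T_\circ$ count the rounds at untied actions, and let $\bar\tau=\frac1T\sum_t\tau_{I_t}\in[-\frac12,\frac12]$. Compare the learner with $j$ if $\iota=1$, and with $i$ otherwise. By \eqref{eq:safe}, its average regret in environment $\iota$ satisfies
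\begin{equation}\label{eq:regret-lower}
\Reg_\iota\ge\delta R\,\E_\iota\Bigl[\frac12+\iota\bar\tau\Bigr]+\Delta\,\E_\iota T_\circ+\frac c2\,\E_\iota N_T.
\end{equation}
If $\Reg_+\ge R$, we are done. We may therefore assume that $\E_+[T_\circ+cN_T]\le CR$.

\emph{Information.} Consider an auxiliary experiment with the same walk. When the learner plays $a$ in round $t$, record $O_t=\Xi_t+\iota\delta s_a$. Generate the signal of $a$ from the outcome distribution
\[
M_{[O_t]_{2r}}+\iota\delta v_a^0.
\]
By \eqref{eq:shift} and \eqref{eq:safe}, this is a distribution and is at least $M/2$, whatever the value of $O_t$. It equals $\mu_t$ if $\|\Xi_t\|_\infty\le r$. The learner sees only the signals. By \eqref{eq:escape}, the auxiliary experiment can be coupled with environment $\iota$ so that all actions agree except with probability $\delta^2/T$. In particular, $T_\circ+cN_T$ has mean at most $CR$ in the auxiliary experiment with $\iota=1$.

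Let $\mathbb Q_\iota$ be the law of its transcript $(I_t,O_t,S_t)_{t\le T}$. We bound $\mathrm{KL}(\mathbb Q_+\|\mathbb Q_-)$ by the chain rule, with expectations under $\mathbb Q_+$. The actions contribute nothing. By \eqref{eq:chi}, the signal $S_t$ contributes at most $8\delta^2/(\rho T_{I_t})$. All signals together contribute at most $(8\delta^2/\rho)(1+\E T_\circ/R)$.

Given the past and $I_t$, each coordinate of $O_t$ minus its value at the parent is Gaussian with variance $\varsigma^2$. Its mean is $\iota\delta$ times the change in that coordinate of $s_{I_t}$ since the parent, where the shift at a root is zero. So the variables $O_t$ contribute $2\delta^2/\varsigma^2=2\delta\Lambda^2$ times the expected sum of the squared changes. We count these changes using Section~\ref{sec:background}.
\begin{itemize}
\item In the first $K$ coordinates, at most $\Lambda(N_T+1)$ rounds have a change, each of squared norm at most $2c'/R$.
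\item In the last $K$ coordinates, at most $\Lambda N_T$ rounds whose parent is not a root have a change, each of squared norm at most $2c'/R$.
\item In the last $K$ coordinates, each window has at most $\Lambda$ children of its root, each with squared change at most $c'/T_{I_t}$. There are at most $2T/w$ windows. At most $N_T+1+T_\circ/w$ of them contain a round at an untied action.
\end{itemize}
Since $\Lambda^3c'=c\le\min\{w,R\}$, the total contribution of the $O_t$ is at most
\[
2\delta c\,\E\Bigl[\frac2w+\frac{5N_T+3+T_\circ/w}R\Bigr]\le2\delta\Bigl(5+\frac{\E[5cN_T+T_\circ]}R\Bigr).
\]
Therefore $\mathrm{KL}(\mathbb Q_+\|\mathbb Q_-)\le C\delta$, where $C$ does not depend on $\delta$.

\emph{Conclusion.} By Pinsker's inequality and the coupling, the action sequences in the two environments are within total variation distance $\sqrt{C\delta}+2\delta^2$. Fix $\delta$ so that this is at most $1/2$. Adding \eqref{eq:regret-lower} for the two signs gives
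\[
\Reg_++\Reg_-\ge\delta R\,(1+\E_+\bar\tau-\E_-\bar\tau)\ge\delta R/2.\qedhere
\]
\end{proof}

\subsection{Proof of the characterization}

Propositions~\ref{prop:upper} and~\ref{prop:lower} together prove Theorem~\ref{thm:main}. When $c=0$, the witness has $n_a=k_a=0$, and the outcomes in each environment are independent and identically distributed. So without switching costs, stochastic and oblivious adversaries force the same regret up to the constant $C$.

\section{The rates that occur}

\subsection{Strongly revealing games}

\begin{proof}[Proof of Corollary~\ref{cor:sqrt}]
In a strongly revealing game, use the unbiased function at its tied action and zero elsewhere. Then $B=W=0$, so $\Psi(T,c)=O(\sqrt T)$. Theorem~\ref{thm:main} and Lemma~\ref{lem:range} give $\Reg^\star(T,c)=\Theta(\sqrt T)$.

Now suppose that $\Reg^\star(T,c)=o(T^{2/3}/\log T)$ along a sequence of horizons, and fix a pair of neighbors. Theorem~\ref{thm:main} provides estimators that are $R$-good at cost $c/\Lambda^3$, with $R=O(\Reg^\star(T,c))$. By \eqref{eq:good}, the bias, the residuals, and the second moments of the untied actions tend to zero. The coefficients $\lambda_a$ attaining the residuals therefore satisfy $\sum_{a\text{ tied}}\lambda_a\to1$. Along a subsequence, one tied action has $\lambda_a\ge1/(2K)$, and then $\bar f_a/\lambda_a\to d$ uniformly. This proves (ii).

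If moreover $\Reg^\star(T,c)=O(\sqrt T)$ along the sequence, the functions $f_a/\lambda_a$ have uniformly bounded second moments. Lemma~\ref{lem:limit} in Appendix~\ref{app:witness} gives a function with mean $d$ and bounded second moment. So the game is strongly revealing, which completes (i).
\end{proof}

For a feedback graph, $\cX=\cL=[0,1]^K$, all pairs are neighbors, and only $i$ and $j$ are tied with $\{i,j\}$. The means $\bar f_a$ are the bounded functions of the losses seen by $a$. Our definition of a strongly revealing game thus agrees with that of \cite{CCC26}. For each fixed graph, part (i) removes the logarithmic factors in $T$ from their upper bound.

\subsection{Bandits with noisy side observations}

\begin{proof}[Proof of Theorem~\ref{thm:laplace}]
Both actions are tied and $\|d\|=1$. Implicit constants may depend on $p$. The estimator $f_1=|x_1|^p$, $f_2=-|x_2|^p$ settles the case $c=0$. For $c=1$, put $w=T^{-1/(9-2p)}$, so that
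\[
w^{p-3/2}\sqrt T=w^{2p/3}T^{2/3}=T^{(6-2p)/(9-2p)}=:R.
\]
We show that $\Psi(T,1)=\Theta(R)$. We use that the Laplace density $\frac12e^{-|z|}$ is the fundamental solution of $1-\partial^2$.

\emph{Upper bound.} Let $\varphi(z)=(z^2+w^2)^{p/2}$, so that $0\le\varphi(z)-|z|^p\le w^p$. Let $\psi=\varphi-\varphi''$. For Laplace noise $\varepsilon$, we have $\E\psi(z+\varepsilon)=\varphi(z)$. By scaling, $\int(\varphi'')^2=O(w^{2p-3})$, and the integral is finite because $p<3/2$. Take
\[
f_1=|x_1|^p-\psi(x_2+\varepsilon),\qquad f_2=\varphi(x_2)-|x_2|^p.
\]
Then $B=0$, $\sigma_a^2=O(w^{2p-3})$, and $g_a\le w^p$. Hence $\Psi(T,1)=O(R)$.

\emph{Lower bound.} Consider any estimator. If $B+g_1+g_2>1/2$, its value is $\Omega(T^{2/3})$. Otherwise the coefficients attaining the residuals satisfy $\lambda_1+\lambda_2\ge1/2$, and by symmetry we may assume $\lambda_1\ge1/4$. Let $q(z)=\bar f_1(0,z)$. Then $q''=q-f_1(0,\cdot)$ in the sense of distributions. The Laplace density is at least $1/(2e)$ on $[-1,1]$, so $q''$ has norm at most $4\sigma_1$ in $L^2[-1,1]$. Since $|q(z)+\lambda_1|z|^p|\le g_1$,
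\[
\frac{w^p}2-4g_1\le|q(w)-2q(0)+q(-w)|=\Bigl|\int_{-w}^w(w-|z|)\,q''(z)\,dz\Bigr|\le4\sigma_1w^{3/2}.
\]
Thus $g_1\ge w^p/16$ or $\sigma_1\ge w^{p-3/2}/16$. In both cases the value is $\Omega(R)$.
\end{proof}

\subsection{The region of exponents}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
\emph{Necessity.} Lemma~\ref{lem:range} and monotonicity in $c$ give $\frac12\le\alpha_0\le\alpha_1\le1$. At horizon $n$ and cost zero, every pair has a $\gamma n$-good estimator, for some $\gamma=n^{\alpha_0-1+o(1)}\le1$. These estimators have $B\le\gamma$ and $\sigma_a^2\le\gamma^2n$ for all $a$. By \eqref{eq:good}, they are $\gamma T$-good at horizon $T=\lceil n/\gamma\rceil$ and cost one. Since $\gamma T\le2n$ and $T=n^{2-\alpha_0+o(1)}$, we obtain $\alpha_1\le1/(2-\alpha_0)$.

\emph{Construction.} A game with constant signals has exponents $(1,1)$. For any other admissible pair, put $s_k=1/(1-\alpha_k)$ for $k=0,1$. The conditions become $2\le s_0\le s_1\le s_0+1$. For $0<\epsilon\le1$, let $A_k=\epsilon^{1-s_k/2}$, so that $1\le A_0\le A_1$. The outcomes are the triples $(\epsilon,z_1,z_2)$ with $|z_a|\le A_0$ and $|z_1-z_2|\le\epsilon$. The two actions have losses $\frac12\pm\frac12(z_1-z_2)$, so $d=z_1-z_2$. Action $a$ observes $\epsilon$, $z_a+A_0\varepsilon$, and $z_{3-a}+A_1\varepsilon'$, where $\varepsilon,\varepsilon'$ are independent standard Gaussians. With $\epsilon_k=T^{-1/s_k}$, we show that $\Psi(T,k)=\Theta(\epsilon_kT)=\Theta(T^{\alpha_k})$.

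\emph{Upper bounds.} At cost $k$, let the estimator vanish when $\epsilon<\epsilon_k$. For $k=0$ and $\epsilon\ge\epsilon_0$, take $f_1=z_1+A_0\varepsilon$ and $f_2=-(z_2+A_0\varepsilon)$. For $k=1$ and $\epsilon\ge\epsilon_1$, let $f_1$ be the difference of the two noisy coordinates, and let $f_2=0$. In both cases $B\le\epsilon_k$ and $\sigma_a^2\le3\epsilon_k^2T$. In the second case, also $g_a\le\epsilon_1$. Hence $\Psi(T,k)=O(\epsilon_kT)$.

\emph{Lower bounds.} Fix $\epsilon$ and any estimator. Differentiating the Gaussian density and applying the Cauchy--Schwarz inequality shows that $\bar f_a$ is $(\sigma_a/A_1)$-Lipschitz in $z_{3-a}$. Comparing the outcomes $(z+\epsilon,z)$ and $(z,z)$ therefore gives
\[
\epsilon\le2B+\bar f_1(z+\epsilon,z+\epsilon)-\bar f_1(z,z)+\epsilon\,\frac{\sigma_1+\sigma_2}{A_1}.
\]
On the diagonal, $|\bar f_1|\le g_1$. Average over $\lfloor2A_0/\epsilon\rfloor\ge A_0/\epsilon$ consecutive steps, starting from $z=-A_0$. The middle terms telescope, and
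\[
1\le\frac{2B}\epsilon+\frac{2g_1}{A_0}+\frac{\sigma_1+\sigma_2}{A_1}.
\]
One of the three terms is at least $1/3$. For $\epsilon=\epsilon_0$, we have $A_1\ge A_0=\epsilon\sqrt T$ and $g_1\le\sigma_1$, so $\Psi(T,0)=\Omega(\epsilon_0T)$. For $\epsilon=\epsilon_1$, we have $A_1=\epsilon\sqrt T$ and $A_0^2\ge\epsilon^3T$, so $\Psi(T,1)=\Omega(\epsilon_1T)$.
\end{proof}

\appendix

\section{Proof of the geometric lemma}\label{app:geometry}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
Regard the coordinates $y_a$ as affine functions on the affine hull of $\cL$.

For (i), distinct functions take distinct values on a dense open subset of $\cO$. At each point of that subset, an optimal action is Pareto optimal. The claim follows by continuity.

For (ii), part (i) gives $\min_by_b=\min\{y_i,y_j\}$ near $y^{ij}$. If $a$ is optimal at $y^{ij}$, then $y_a$ lies above this concave function and touches it at an interior point. Its gradient is thus a convex combination of the gradients of $y_i$ and $y_j$. The three functions agree at $y^{ij}$, so $a$ is tied. The converse is immediate.

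For (iii), choose $\delta_0>0$ such that each $i\in\cA$ has a nonempty open set $\cO_i\subseteq\cO$ on which $z_k-z_i\ge\delta_0$ for all $k\in\cA\setminus\{i\}$. Fix $y\in\cL$ at which $i$ is not optimal. For $z\in\cO_i$, and for $k\in\cA$ with $y_k<y_i$, put $r_k=(y_i-y_k)/(z_k-z_i)>0$.

Suppose that two ratios $r_j$ and $r_k$ agreed on all of $\cO_i$. Then $z_k-z_i$ would be a positive multiple of $z_j-z_i$. Either $j$ and $k$ would have identical losses, or one of them would be a strict convex combination of $i$ and the other. Both are impossible in $\cA$. We can therefore choose $z\in\cO_i$ at which the ratios are distinct.

Let $j$ have the largest ratio. On the segment from $z$ to $y$, action $j$ is the first member of $\cA$ to become as good as $i$, and no other does so at the same point. That point lies in $\cO$, so $j\sim i$. If $k\in\cA$ is optimal at $y$, then $y_i-y_k\le r_k\le r_j\le(y_i-y_j)/\delta_0$.
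\end{proof}

\section{Proof of the witness lemma}\label{app:witness}

We first prove a compactness property. It is the only place where the assumption on the signal space is used.

\begin{lemma}[Limits of estimators]\label{lem:limit}
Fix an action $a$ and a number $s$. Let $(f^\alpha)$ be a net of measurable functions such that, for each $x$, eventually $P_{a,x}(f^\alpha)^2\le s$. Then there are a subnet and a measurable $f$ such that, for all $x$, $P_{a,x}f^2\le s$ and $P_{a,x}f^\alpha\to P_{a,x}f$.
\end{lemma}
\begin{proof}
Pass to a universal subnet. Balls of Hilbert spaces are weakly compact, so for each $x$ this subnet converges weakly in $L^2(P_{a,x})$ to some $f_x$ with $P_{a,x}f_x^2\le s$. Let $p_x$ be the density of $P_{a,x}$. Integrating against bounded multiples of $\min\{p_x,p_{x'}\}$ shows that $f_x=f_{x'}$ almost everywhere on $\{p_xp_{x'}>0\}$.

On each piece, $\sigma$-finiteness gives outcomes $x_1,x_2,\ldots$ such that the sets $\{p_{x_k}>0\}$ cover every $\{p_x>0\}$ up to a null set. On that piece, let $f=f_{x_k}$ for the least $k$ with $p_{x_k}>0$, and let $f=0$ where there is no such $k$. Each $P_{a,x}$ is carried by countably many pieces, so $f=f_x$ holds $P_{a,x}$-almost surely.
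\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
We reduce to finitely many outcomes, separate $d$ from the functions that can be estimated, and decompose the separating measure.

\emph{Finitely many outcomes.} Suppose that for every finite $\cX_0\subseteq\cX$, some estimator satisfied \eqref{eq:good} at cost $c'$ with all suprema restricted to $\cX_0$. Apply Lemma~\ref{lem:limit} to each action, along the net of finite subsets. The limit satisfies the first three constraints on all of $\cX$. If $c'>0$, the coefficients attaining the residuals are eventually bounded, as one sees at any outcome with $d\ne0$. Along a further subnet they converge, which gives the fourth constraint. This contradicts the hypothesis. So fix a finite $\cX_0$ on which \eqref{eq:good} is infeasible.

\emph{Separation.} In $\R^{\cX_0}$, consider the symmetric convex sets
\begin{gather*}
\cB_a=\Bigl\{(P_{a,x}f)_x:\max_xP_{a,x}f^2\le\gamma^2T_a\Bigr\},\qquad
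\cB_a'=\bigl\{\varphi:c'\|\varphi\|^2\le\gamma^2T_a\bigr\},\\
\cB''=\Bigl\{\varphi:c'\min_\lambda\|\varphi-\lambda d\|^2\le\gamma^2R\Bigr\}.
\end{gather*}
Infeasibility means that $d$ lies outside the convex set
\[
\mathcal D=\{\varphi:\|\varphi\|\le\gamma\}+\sum_a(\cB_a\cap\cB_a'\cap\cB'').
\]
This set has zero in its interior. Hence some $v$ satisfies $v(d)\ge\sup_{\varphi\in\mathcal D}v(\varphi)>0$. Scale $v$ so that $v(d)=\gamma$. The support function of each summand of $\mathcal D$ is then at most $\gamma$ at $v$. The first summand gives $\|v\|_1\le1$.

Zero is a relative interior point of $\cB_a$, $\cB_a'$, and $\cB''$. By the fact recalled in Section~\ref{sec:background}, we can write $v=v_a+k_a+n_a$, where the support functions of these three sets at $v_a$, $k_a$, and $n_a$ respectively are each at most $\gamma$. For $\cB_a'$ this says $\|k_a\|_1^2\le c'/T_a$. For $\cB''$ it says $n_a(d)=0$ and $\|n_a\|_1^2\le c'/R$. When $c'=0$, both sets are the whole space and $k_a=n_a=0$.

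\emph{The distribution $M_a$.} By homogeneity, the bound for $\cB_a$ says that $T_a(P_{a,v_a}f)^2\le\max_xP_{a,x}f^2$. Hence every bounded $f$ satisfies
\[
\max_M\Bigl(P_{a,M}f^2-2\sqrt{T_a}\,P_{a,v_a}f+1\Bigr)\ge0,
\]
where $M$ ranges over the distributions on $\cX_0$. The expression is convex in $f$ and affine in $M$. By the minimax theorem, a single $M_a$ makes it nonnegative for all bounded $f$. Replacing $f$ by $tf$ and taking the discriminant in $t$ gives $T_a(P_{a,v_a}f)^2\le P_{a,M_a}f^2$.
\end{proof}

\end{document}
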